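# Admissible kernels for the tail index of a right-censored Pareto-type distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necir and Soltane (2021) observed that their smooth kernels lower the asymptotic bias of Worms's estimator and raise its asymptotic variance. We determine when this trade-off is forced, in Hall's model, for non-random and possibly signed kernels on $(0,\infty)$. Consider the kernels with $sL(s)=O(\exp\{-\theta(\log s)\log^2s\})$ at infinity, where $\theta$ is non-increasing and at least a positive multiple of $(1+u)^{-1/2}$.

If $\int^\infty\theta(u)\,du/u$ diverges, none of them improves on Worms's estimator simultaneously for all second-order parameters and all levels of weak censoring. We characterize, through Bernstein functions, the bounded positive kernels on $(0,1)$ that share this property. The biweight, triweight and quadweight kernels do not.

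If the integral converges, a single kernel of the class has a smaller bias for every second-order parameter and a variance smaller by any prescribed factor. Its estimator is asymptotically normal under both weak and strong censoring. We also give upper and lower bounds for kernels of bounded support and a bounded range of second-order parameters. All comparisons concern limit laws at a fixed distribution.

## 1. Introduction

### 1.1. The choice of a kernel for complete data

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ whose continuous distribution function (cdf) $F$ belongs to Hall's model:
$$
\overline F(x):=1-F(x)=C_1x^{-1/\gamma_1}\big(1+D_1x^{-\beta_1}+o(x^{-\beta_1})\big),\qquad x\to\infty, \tag{1.1}
$$
with $C_1,\gamma_1,\beta_1>0$ and $D_1\in\mathbb R$. Here $\gamma_1$ is the tail index and $\tau_1:=-\beta_1\gamma_1$ is the second-order parameter. We write $t=|\tau_1|$.

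Csörgő, Deheuvels and Mason (1985) estimated $\gamma_1$ by weighting the log-spacings with a kernel $K$. The asymptotic bias is proportional to $\int s^tK(s)\,ds$ and the asymptotic variance to $\int K^2(s)\,ds$. The kernel $K_1:=\mathbf 1_{(0,1]}$ gives the estimator of Hill (1975). The biweight, triweight and quadweight kernels $K_j$, $j=2,3,4$, are proportional to $(1-s^2)^j$ on $(0,1]$.

For a known $t$, the same authors found the best non-negative kernel, which is proportional to $1-s^t$. Since $t$ is unknown, estimators are usually compared over its whole range, and the winner typically depends on the parameters (de Haan and Peng, 1998). One may also estimate the second-order parameters and remove the bias, even at Hill's variance (Caeiro, Gomes and Pestana, 2005). Minimax lower bounds are due to Hall and Welsh (1984) and Drees (2001). Zhou (2026) gives lower bounds for confidence sets when $t$ is unknown in a compact interval.

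These results do not tell whether one *fixed* kernel can be better than another for *every* $t$. This is a question of admissibility, like the one that Cline (1988) answered for kernel density estimators.

## 2. Review of kernel comparisons for censored data

Let $Y>0$ be independent of $X$, with a continuous cdf $G$ such that
$$
\overline G(x)\sim C_2x^{-1/\gamma_2},\qquad x\to\infty. \tag{2.1}
$$
One observes $n$ independent copies of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1\{X\le Y\}$. The cdf $H$ of $Z$ satisfies $\overline H(x)\sim C_0x^{-1/\gamma}$, where $C_0:=C_1C_2$ and $1/\gamma:=1/\gamma_1+1/\gamma_2$. The limiting proportion of uncensored extremes is $p:=\gamma/\gamma_1$, and censoring is called weak when $p>1/2$. Complete data are included as the case $Y=\infty$, $C_2=1$, $p=1$.

Einmahl, Fils-Villetard and Guillou (2008) showed that the adapted Hill estimator has asymptotic variance $\gamma_1^2/p$. Worms and Worms (2014) weighted the log-spacings by the Kaplan–Meier estimator. For $p>1/2$, the asymptotic normality of such estimators was obtained by Beirlant, Worms and Worms (2019) and Bladt and Rodionov (2023). Weights that depend on an estimate of $p$ are studied by Bladt, Albrecher and Beirlant (2021) and by Necir, Guesmia and Meraghni (2026).

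Necir and Soltane (2021) inserted a kernel into Worms's estimator. Their kernels are non-negative and non-increasing on $(0,1]$, have two bounded derivatives there, and vanish elsewhere. We call such a kernel *standard* if, in addition, it is positive on $(0,1)$. The asymptotic bias and variance are proportional to
$$
M_K(t):=\int_0^\infty s^tK(s)\,ds\qquad\text{and}\qquad V_K(p):=\int_0^\infty s^{1-1/p}K^2(s)\,ds .
$$
In their Section 3.1 they plot $M_{K_j}/M_{K_1}$ against $t$ and $V_{K_j}/V_{K_1}$ against $p$, for $j=2,3,4$. The first curves lie below one and the second above one, and they recommend $K_3$ as a compromise. We ask whether any kernel puts both curves below one, and whether $K_3$ can be improved in the same sense.

### 2.1. Kernels on the half-line

From now on, a *kernel* is a real function $L$ on $(0,\infty)$ with $\int L=1$ and $\int s^t|L(s)|\,ds<\infty$ for all $t\ge0$. Kernels that agree almost everywhere are identified. Put $g_L(s):=sL(s)$. With $Z_{1:n}\le\dots\le Z_{n:n}$ the order statistics and $\overline F_n$ the Kaplan–Meier estimator of $\overline F$, define
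$$
\widehat\gamma_{1,k}(L):=\sum_{j=1}^{\lfloor n/2\rfloor}g_L\left(\frac{\overline F_n(Z_{n-j:n})}{\overline F_n(Z_{n-k:n})}\right)\log\frac{Z_{n-j+1:n}}{Z_{n-j:n}} .
$$
We say that $L$ is *regular* if the restrictions of $g_L$ to $(0,1]$ and $(1,\infty)$ extend to $C^1$ functions on $[0,1]$ and $[1,\infty)$, and $g_L'(s)=O(s^{-N})$ at infinity for every $N$. The terms $j>k$ use the second branch. Standard kernels are regular. For them, $\widehat\gamma_{1,k}$ is the estimator of Necir and Soltane before their final shift of the index by one.

Let $\mathcal P\subset(0,1]$ be a non-empty compact set of censoring levels. A kernel $L\ne K$ *dominates* $K$ on $\mathcal P$ if
$$
|M_L(t)|\le|M_K(t)|\ \text{ for all }t>0\qquad\text{and}\qquad V_L(p)\le V_K(p)\ \text{ for all }p\in\mathcal P .
$$
We call $K$ *admissible* in a class if no member of the class dominates it.

A *gauge* is a non-increasing function $\theta:[0,\infty)\to(0,\infty)$ with $\theta(u)\ge c(1+u)^{-1/2}$ for some $c>0$. Let $\mathcal K_\theta$ be the class of kernels such that
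$$
g_L(e^u)=O\big(e^{-u^2\theta(u)}\big),\qquad u\to\infty .
$$
The decisive condition is
$$
\int_1^\infty\frac{\theta(u)}u\,du=\infty . \tag{2.2}
$$
A kernel is *tame* if it has constant sign near infinity, or if it belongs to $\mathcal K_\theta$ for a gauge satisfying (2.2). Kernels with bounded support, or with Gaussian, exponential or log-normal tails, are tame.

Section 3 states the results and Section 4 gives an explicit example. The proofs are in Section 5. They rest on two propositions about Laplace transforms, which are proved in the Appendix.

## 3. Main results

The first theorem shows that $M_L$ and $V_L$ keep their statistical meaning for signed kernels of unbounded support.

**Theorem 3.1.** *Assume (1.1) and (2.1). Let $k\to\infty$, $k/n\to0$ and $\sqrt k\,(k/n)^{\gamma\beta_1}\to\lambda\in[0,\infty)$. Let $L$ be regular, and suppose that $p>1/2$ or that $L$ vanishes near zero. Then*
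$$
\sqrt k\big(\widehat\gamma_{1,k}(L)-\gamma_1\big)\xrightarrow{\mathcal D}\mathcal N\Big(-\lambda\beta_1D_1C_0^{-\gamma\beta_1}\gamma_1^2\,M_L(\beta_1\gamma_1),\ \gamma_1^2\,V_L(p)\Big).
$$

A *Bernstein function* is a non-negative function on $(0,\infty)$ with a completely monotone derivative. Equivalently (Schilling, Song and Vondraček, 2012, Theorem 3.2),
$$
\varphi(v)=c+dv+\int_{(0,\infty)}(1-e^{-tv})\,\nu(dt), \tag{3.1}
$$
where $c,d\ge0$ and $\nu$ is a positive measure with $\int\min(1,t)\,\nu(dt)<\infty$.

**Theorem 3.2.** *Let $K$ be a bounded kernel, positive on $(0,1)$ and zero on $(1,\infty)$. Then $K$ is admissible on $\mathcal P$ among tame kernels if and only if*
$$
K(s)=\frac{\varphi(\log(1/s))}{\int_{\mathcal P}s^{1-1/p}\,\mu(dp)}\qquad\text{for almost all }s\in(0,1), \tag{3.2}
$$
*for a Bernstein function $\varphi$ and a probability measure $\mu$ on $\mathcal P$. More precisely:*

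*(i) If (3.2) holds, every tame kernel $L$ with $|M_L|\le M_K$ on $(0,\infty)$ satisfies*
$$
\int V_L\,d\mu\ \ge\ \int V_K\,d\mu+\int V_{L-K}\,d\mu,\qquad\text{where }\int V_K\,d\mu<\infty .
$$

*(ii) Otherwise there is $h\in C_c^\infty(0,1)$ such that, for all small $\varepsilon>0$, $L=K+\varepsilon h$ is a kernel with $0<M_L(t)<M_K(t)$ for every $t>0$, and with $V_L(p)<V_K(p)$ for every $p\in\mathcal P$ at which $V_K(p)<\infty$.*

Condition (2.2) cannot be weakened. As soon as it fails, the trade-off disappears.

**Theorem 3.3.** *Let $\theta$ be a gauge for which (2.2) fails. For every $A>0$ there is a regular kernel $L\in\mathcal K_\theta$, vanishing on $(0,e^A]$, such that*
$$
|M_L(t)|\le e^{-At}\ \text{ for all }t\ge0\qquad\text{and}\qquad V_L(p)\le e^{-A/p}\ \text{ for all }0<p\le1 .
$$
*For $A$ large, this kernel dominates any given $K$ as in Theorem 3.2, on every $\mathcal P$.*

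**Remark 3.1.** The kernel $K_1$ satisfies (3.2) with $\varphi=1$ and $\mu$ the point mass at $1$. Hence, for $\mathcal P=[1/2,1]$,
$$
\textit{Worms's kernel is admissible in }\mathcal K_\theta\iff\int_1^\infty\frac{\theta(u)}u\,du=\infty .
$$
By Fatou's lemma, nothing changes if variances are compared only for $1/2<p<1$. Taking $\mathcal P=\{1\}$ gives the same statement for Hill's estimator with complete data. For instance, a dominating kernel with tail $O(\exp\{-\log^2s/(\log\log s)^{a}\})$ exists if and only if $a>1$.

**Remark 3.2.** The estimator of Theorem 3.3 estimates neither $p$ nor $\tau_1$, and it does not use the $k$ largest observations. By Theorem 3.1 it is asymptotically normal for every $p\in(0,1]$. The limit is taken at a fixed $F$, so there is no conflict with minimax bounds. We make no claim about moderate sample sizes.

### 3.1. Discussion of the standard kernels

Let $K$ be standard, so that $K(0+)>0$. Since $\varphi(v)=O(1+v)$, the denominator in (3.2) must be $O(\log(1/s))$ as $s\downarrow0$. This forces $\mu$ to be the point mass at $1$. Thus $K$ is admissible among tame kernels exactly when $1\in\mathcal P$ and
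$$
K(s)=c+\int(1-s^t)\,\nu(dt),\qquad 0<s<1 .
$$
The admissible standard kernels are therefore the mixtures of $K_1$ and of the optimal kernels of Csörgő, Deheuvels and Mason. The triangular and Epanechnikov kernels are examples.

For $j=2,3,4$, the function $v\mapsto K_j(e^{-v})$ and its derivative vanish at $0$. This is impossible for a non-zero Bernstein function, which is concave. **The biweight, triweight and quadweight kernels are thus inadmissible.** Since $K_j'<0$ on $(0,1)$, the dominating kernel $K_j+\varepsilon h$ is itself standard for small $\varepsilon$.

For a single level, $\mathcal P=\{p\}$, formula (3.2) reads $K(s)=s^{1/p-1}\varphi(\log(1/s))$. A constant $\varphi$ gives $V_K(p)=1/p$, the variance factor of the adapted Hill estimator.

### 3.2. The number of upper extremes

One may instead compare kernels at their own optimal $k$. For $D_1\neq0$, minimizing the asymptotic mean squared error over $k$ gives a quantity proportional to
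$$
\big\{|M_L(t)|\,V_L(p)^{pt}\big\}^{2/(1+2pt)} .
$$
It is unchanged by the dilation $L^{(c)}(s):=c^{-1}L(s/c)$, because
$$
M_{L^{(c)}}(t)=c^tM_L(t),\qquad V_{L^{(c)}}(p)=c^{-1/p}V_L(p). \tag{3.3}
$$
Dilations preserve tameness, with $\theta(u)$ replaced by $\theta(2u)/4$. We may therefore equalize the variances and apply Theorem 3.2. For complete data, the only tame kernels that do at least as well as Hill's at the optimal levels, for every $\tau_1$, are the dilations of $K_1$.

A kernel supported in $(0,S]$ uses about $S^{1/p}k$ observations. The last theorem shows how large $S$ must be for a gain over a bounded range of $\tau_1$. For $S,T\ge1$, put
$$
v(S,T):=\inf_L\ \sup_{1/2<p\le1}\frac{V_L(p)}{V_{K_1}(p)},
$$
where $L$ runs over the kernels that vanish on $(S,\infty)$ and satisfy $|M_L(t)|\le M_{K_1}(t)=1/(1+t)$ for $0<t\le T$.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that, for all $S,T\ge1$,*
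$$
\tfrac18\,S^{-24/T}\le v(S,T)\le 8\,S^{-c/T}.
$$
*The upper bound is achieved with regular kernels. Moreover, $v(S,T)\to1$ as $(\log S)/T\to0$.*

A fixed gain in variance, with no loss in bias on $-T\le\tau_1<0$, thus requires $S$ to grow exponentially with $T$, and exponential growth suffices.

## 4. An explicit example

We report no simulations. Instead we give a dominating kernel in closed form, which is an infinite-order version of the generalized jackknife. Let $K$ be standard and $a>0$, and put
$$
L:=e^{a}\sum_{j=0}^\infty\frac{(-a)^j}{j!}\,K^{(16^{a+j})}.
$$
This is a kernel, and it is regular when $K$ is $K_2$, $K_3$ or $K_4$. By (3.3),
$$
\frac{M_L(t)}{M_K(t)}=\exp\big\{-a(16^t-1-t\log16)\big\}<1,\qquad t>0 .
$$
By (3.3) and Minkowski's inequality, for $1/2<p\le1$,
$$
\frac{V_L(p)}{V_K(p)}\le\exp\Big\{-a\Big(\frac{\log16}p-2-2\cdot4^{-1/p}\Big)\Big\}\le e^{-a/4}.
$$
For $a=1/4$, the bias ratio is about $0.67$ at $\tau_1=-1/2$ and $0.05$ at $\tau_1=-1$. The variance ratio is at most $0.94$ at $p=1$ and at most $0.63$ at $p=2/3$.

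Domination is therefore easy when the weights are allowed to decay as slowly as $1/j!$. The work in Theorems 3.2 and 3.3 lies in finding exactly how fast they can decay.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1. Proof of Theorem 3.1

Put $g:=g_L$, $Z_*:=Z_{n-k:n}$ and $x_n:=(C_0n/k)^\gamma$, so that $Z_*/x_n\to1$ in probability. Since $L$ is regular and integrable, $g(s)=O(s)$ at zero and $g(s)=O(s^{-N})$ at infinity for every $N$. Define
$$
R_n(x):=\frac{\overline F_n(x)}{\overline F_n(Z_*)},\qquad R(x):=\frac{\overline F(x)}{\overline F(Z_*)},\qquad R_0(x):=\Big(\frac x{Z_*}\Big)^{-1/\gamma_1}.
$$
These ratios lie on the same side of $1$, so the mean value theorem can be applied on one branch of $g$. With $J_n:=[Z_{n-\lfloor n/2\rfloor:n},Z_{n:n})$, we have
$$
\widehat\gamma_{1,k}(L)-\gamma_1=-\int_{(0,\infty)\setminus J_n}g(R_0)\frac{dx}x+\int_{J_n}\{g(R)-g(R_0)\}\frac{dx}x+\int_{J_n}\{g(R_n)-g(R)\}\frac{dx}x .
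$$
Fix $x_0>0$ with $H(x_0)<1/2$. With probability tending to one, $J_n\subset[x_0,\infty)$, and there $R/R_0$ is bounded above and below by positive constants.

*The first term.* The lower end of $J_n$ is $O_{\mathbf P}(1)$. The integral below it is therefore $O_{\mathbf P}(x_n^{-N})$ for every $N$, hence $o_{\mathbf P}(k^{-1/2})$. The integral above $Z_{n:n}$ is $O(R_0(Z_{n:n}))=O_{\mathbf P}(k^{-p})$, which is negligible if $p>1/2$. If $L$ vanishes near zero, this integral is zero with probability tending to one.

*The second term.* By (1.1), for each $y>0$,
$$
\sqrt k\,\{R(Z_*y)-y^{-1/\gamma_1}\}\to\lambda D_1C_0^{-\gamma\beta_1}y^{-1/\gamma_1}(y^{-\beta_1}-1)
$$
in probability. For $Z_*y\ge x_0$, the left side is uniformly $O_{\mathbf P}(1)\,y^{-1/\gamma_1}(1+y^{-\beta_1})$. At the intermediate point, $g'$ is $O(\min(1,y^N))$. Apply dominated convergence along almost surely convergent subsequences, and put $s=y^{-1/\gamma_1}$. Then $\sqrt k$ times the second term tends to
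$$
\lambda D_1C_0^{-\gamma\beta_1}\gamma_1\int_0^\infty g'(s)(s^t-1)\,ds=-\lambda D_1C_0^{-\gamma\beta_1}\gamma_1t\,M_L(t),\qquad t=\beta_1\gamma_1 .
$$
A jump of $g$ at $1$ contributes nothing, because $s^t-1$ vanishes there.

*The third term.* Let $Y_n(x):=\#\{i:Z_i\ge x\}$ and $\Lambda:=-\log\overline F$. We use the following standard facts (Gill, 1980, 1983). The process $N_n:=1-\overline F_n/\overline F$, stopped at $Z_{n:n}$, is a locally square-integrable martingale with
$$
\langle N_n\rangle(x)=\int_0^{x\wedge Z_{n:n}}\Big(\frac{\overline F_n(z-)}{\overline F(z)}\Big)^2\frac{d\Lambda(z)}{Y_n(z)} .
$$
Moreover, $\overline F_n(z-)/\overline F(z)$ and $n\overline H(z)/Y_n(z)$ are $O_{\mathbf P}(1)$ uniformly in $z\le Z_{n:n}$.

Integrate against $N_n$ the predictable indicator that both ratios are below a large constant. The resulting martingale $\widetilde N_n$ equals $N_n$ with probability as close to one as we wish. Since $d\Lambda\le dH/\overline H$,
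$$
k\,\mathbf E\,\widetilde N_n(x_ny)^2\le\frac{Ck}{n\overline H(x_ny)}\le C(1+y)^{1/\gamma}. \tag{5.1}
$$
On bounded $y$-intervals, $N_n(x_ny)$ and $Y_n(x_ny)/(n\overline H(x_ny))-1$ tend to zero uniformly in probability. Hence $k\langle N_n\rangle(x_ny)\to py^{1/\gamma}$, and the jumps of $\sqrt kN_n$ have predictable bounds of order $O_{\mathbf P}(k^{-1/2})$. By the martingale central limit theorem, $\sqrt kN_n(x_ny)$ converges weakly, locally uniformly in $y$, to $B(py^{1/\gamma})$, where $B$ is a Brownian motion.

Now use the identity
$$
R_n(x)-R(x)=R(x)\,\frac{N_n(Z_*)-N_n(x)}{1-N_n(Z_*)},
$$
and split the integral at $x=\varepsilon x_n$ and $x=x_n/\varepsilon$.

- Below $\varepsilon x_n$, we have $R_n/R=1+O_{\mathbf P}(k^{-1/2})$ uniformly. By the decay of $g'$, this part is $O_{\mathbf P}(k^{-1/2}\varepsilon^{1/\gamma_1})$.
- Above $x_n/\varepsilon$, if $p>1/2$, the boundedness of $g'$ and (5.1) give $O_{\mathbf P}(k^{-1/2}\varepsilon^{(p-1/2)/\gamma})$. If $L$ vanishes near zero and $\varepsilon$ is small, this part is zero with probability tending to one, because $R_n$ and $R$ are monotone.
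- On the middle range, the weak convergence above applies.

Letting $\varepsilon\downarrow0$, we find that $\sqrt k$ times the third term converges in law to
$$
\gamma_1\int_0^\infty g'(s)\{B(p)-B(ps^{-1/p})\}\,ds .
$$
An integration by parts shows that this centered normal variable has variance $\gamma_1^2\int g^2(s)s^{-1/p-1}ds=\gamma_1^2V_L(p)$. ∎

### 5.2. Proof of Theorem 3.2

Write $a_\mu(s):=\int s^{1-1/p}\mu(dp)$, and note that $a_\mu\ge1$ on $(0,1]$.

*Proof of (i).* We first show that $L$ vanishes on $(1,\infty)$. We have $|M_L|\le M_K\le1$. Suppose that $L$ has constant sign beyond some $s_0\ge1$ and does not vanish beyond $2s_0$. Then $|M_L(t)|\ge c(2s_0)^t-Cs_0^t$, which is unbounded. So a kernel of eventually constant sign must here have bounded support. In all cases, therefore, $L\in\mathcal K_\theta$ for a gauge satisfying (2.2). The function
$$
\int_0^\infty e^{tu}g_L(e^u)\,du=M_L(t)-\int_0^1s^tL(s)\,ds
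$$
is bounded for $t\ge0$. Proposition 6.1 gives $L=0$ on $(1,\infty)$.

By (3.2), $\int V_K\,d\mu=\int_0^1K(s)\varphi(\log(1/s))\,ds<\infty$. We may assume $\int V_L\,d\mu<\infty$. Then $L\in L^2(0,1)$, which justifies Fubini's theorem below. By (3.1) and $\int(L-K)=0$,
$$
\int_0^1a_\mu K(L-K)\,ds=d\,\{M_K'(0+)-M_L'(0+)\}+\int\{M_K(t)-M_L(t)\}\,\nu(dt).
$$
Both terms are non-negative, since $M_L\le M_K$ with equality at $0$. Expanding $L^2=(K+(L-K))^2$ gives (i). In particular, no tame kernel dominates $K$.

*Proof of (ii).* Let $\mathcal H$ be the convex cone of all $h\in C_c^\infty(0,1)$ with $\int h=0$ and $M_h\le0$ on $(0,\infty)$. For $m\ge1$ and a non-zero $\psi\ge0$ in $C_c^\infty(0,\infty)$, the function
$$
h_{m,\psi}(s):=-s^{-1}\psi^{(m)}(\log(1/s))
$$
belongs to $\mathcal H$. Indeed, its transform is $-t^m\int e^{-tv}\psi(v)\,dv$, which is strictly negative for $t>0$. To each $h\in\mathcal H$ associate the continuous function
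$$
D_h(p):=\int_0^1s^{1-1/p}K(s)h(s)\,ds,\qquad p\in\mathcal P .
$$

Suppose that no $D_h$ is strictly negative on all of $\mathcal P$. The convex cone $\{D_h:h\in\mathcal H\}$ then misses the open cone of negative functions in $C(\mathcal P)$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ on $\mathcal P$ with $\int D_h\,d\mu\ge0$ for all $h\in\mathcal H$.

Put $\varphi(v):=a_\mu(e^{-v})K(e^{-v})\ge0$. Taking $h=h_{m,\psi}$ gives $-\int\varphi\,\psi^{(m)}\ge0$. Thus $(-1)^{m-1}\varphi^{(m)}\ge0$ in the sense of distributions, for every $m\ge1$. All derivatives of $\varphi$ are then locally finite measures, so $\varphi$ agrees almost everywhere with a smooth function. That function is a Bernstein function, and (3.2) holds.

Hence, if (3.2) fails, some $h\in\mathcal H$ has $\max_{\mathcal P}D_h<0$. Adding a small multiple of some $h_{1,\psi}$, we may assume that $M_h(t)<0$ for all $t>0$. Let $s_1<1$ be the right end of the support of $h$. Then
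$$
|M_h(t)|\le\|h\|_1s_1^t\qquad\text{and}\qquad M_K(t)\ge s_1^t\int_{s_1}^1K .
$$
So $0<M_{K+\varepsilon h}<M_K$ on $(0,\infty)$ for small $\varepsilon$. Finally,
$$
V_{K+\varepsilon h}(p)=V_K(p)+2\varepsilon D_h(p)+\varepsilon^2V_h(p),
$$
and $V_h$ is bounded on $\mathcal P$. This proves (ii). ∎

### 5.3. Proof of Theorem 3.3

If $L(s)=s^{-1}w(\log s)$, then
$$
M_L(t)=\int e^{tu}w(u)\,du,\qquad V_L(p)=\int e^{-u/p}w^2(u)\,du . \tag{5.2}
$$
Take $w_\infty$ from Proposition 6.2, let $R:=\max(2,2A,\|w_\infty\|_2^2)$, and use $w(u):=R^{-1}w_\infty(u/R)$. Then $\int L=1$, $L$ vanishes on $(0,e^R]$, and
$$
|M_L(t)|\le e^{-Rt/2}\le e^{-At},\qquad V_L(p)\le e^{-R/p}R^{-1}\|w_\infty\|_2^2\le e^{-A/p}.
$$
For $u\ge R$ we have $u/R+1\le u$, so $\theta(u/R+1)\ge\theta(u)$. Estimate (6.3) with $B=R^2$ shows that $L$ is regular and belongs to $\mathcal K_\theta$.

If $K$ is as in Theorem 3.2, Jensen's inequality gives $M_K(t)\ge\exp\{-t\int K(s)\log(1/s)\,ds\}$. Also $V_K(p)\ge\int_0^1K^2\ge1$. Hence $L$ dominates $K$ when $A>\int K(s)\log(1/s)\,ds$. ∎

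### 5.4. Proof of Theorem 3.4

The choice $L=K_1$ shows that $v(S,T)\le1$.

*Upper bound.* Apply Proposition 6.2 with $\theta(u)=(1+u)^{-1/2}$, so that its constants $N_0$ and $C_*$ are absolute. Fix $R\ge2$ with $C_*e^{-R/2}\le e^{-1}$. Put $N:=\max(N_0,16R)\,T$ and $w(u):=R^{-1}w_N(u/R)$.

This function is supported in $[R,2RN]$, and $|\int e^{tu}w(u)\,du|\le e^{-t}$ for $0\le t\le T$. The $L^1$ and $L^2$ norms of $e^{-u/2}w(u)$ are at most $e^{-1}$.

Let $m:=\lfloor(\log S)/(2RN)\rfloor$. If $m\ge1$, use the $m$-fold convolution of $w$ in (5.2). The resulting regular kernel is supported in $[1,S]$ and satisfies $|M_L(t)|\le e^{-mt}\le1/(1+t)$ on $[0,T]$. By Young's inequality, $V_L(p)\le V_L(1)\le e^{-2m}$. Since $V_{K_1}\ge1$, we get
$$
v(S,T)\le e^{-2m}\le8S^{-1/(RN)},
$$
and this also holds when $m=0$.

*Lower bound.* Let $L$ be a competing kernel. We may assume $V:=V_L(1)\le1$. Put $\kappa:=(\log S)/T$ and
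$$
\Gamma(z):=(z+\tfrac12)\,M_L(z-\tfrac12),\qquad z=x+iy,\quad x>0 .
$$
Then $\Gamma(1/2)=1$ and $|\Gamma|\le1$ on $[1/2,T]$. We have $M_L(z-\frac12)=\int_{-\infty}^{\log S}e^{zu}e^{u/2}L(e^u)\,du$. By the Paley–Wiener theorem, $S^{-z}M_L(z-\frac12)$ belongs to the Hardy space $H^2$ of the right half-plane, and
$$
\frac1{2\pi}\int_{\mathbb R}\frac{|\Gamma(iy)|^2}{1/4+y^2}\,dy=V .
$$
The left side is the Poisson integral of $|\Gamma|^2$ at $z=1/2$.

For $0<\varepsilon\le1$, let $\Psi$ be the Poisson integral of $\frac12\log(|\Gamma(iy)|^2+\varepsilon)$. Put $U:=\log|\Gamma|-\Psi$, which is subharmonic. The log-modulus of an $H^2$ function is at most the Poisson integral of its boundary values, and $\log|z+\frac12|$ equals its own Poisson integral. Together with $\Psi\ge\frac12\log\varepsilon$ and Jensen's inequality, this gives
$$
U(z)\le\kappa Tx,\qquad U\le\tfrac12\log\tfrac1\varepsilon\ \text{ on }[\tfrac12,T],\qquad U(\tfrac12)\ge\tfrac12\log\tfrac1{V+\varepsilon}. \tag{5.3}
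$$

Let $m_*:=\sup_{0<x\le T}\max(U(x),0)$. We claim that $U\le m_*+2\kappa r^2$ on the half-disc $|z|\le r$, for every $r>0$. For $r\le T/2$, apply Lemma 6.1 to $U-m_*$ in each of the two quarter discs of radius $T$. For $r>T/2$, use $U\le\kappa Tr$.

In that half-disc, the harmonic measure of the semicircle at a real point $x$ is $(4/\pi)\arctan(x/r)$, and $U$ has non-positive upper limits on the diameter. Hence
$$
U(x)\le\frac2{3r}(m_*+2\kappa r^2),\qquad 0<x\le\tfrac12,\quad r\ge1 . \tag{5.4}
$$
Taking $r=1$ and using (5.3), we obtain $m_*\le\max(\frac12\log\frac1\varepsilon,4\kappa)$. Inserting this in (5.4) at $x=1/2$ yields
$$
\log\frac1{V+\varepsilon}\le\frac2{3r}\log\frac1\varepsilon+8\kappa r,\qquad r\ge1 .
$$
The choice $r=1$, $\varepsilon=V$ gives $V\ge e^{-24\kappa}/8$. Letting first $\kappa\to0$, then $r\to\infty$, and then $\varepsilon\to0$ gives $\liminf v(S,T)\ge1$. ∎

**Conclusion.** The trade-off observed by Necir and Soltane holds for every tame kernel: none improves on Worms's kernel in both asymptotic bias and variance, over all second-order parameters and all levels of weak censoring. Their three smooth kernels, on the other hand, can be improved in both respects within the standard class. In the classes $\mathcal K_\theta$, the trade-off survives exactly under condition (2.2). Beyond it, a fixed kernel reduces the bias for every second-order parameter while making the variance as small as one wishes.

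## 6. Appendix

For functions of bounded support, Proposition 6.1 is the classical theorem on bounded moments (see Mikusiński, 1951). Condition (2.2) has the form of the conditions of Ingham (1934) for Fourier transforms and of Täcklind (1936) for the heat equation. The infinite product in Proposition 6.2 is Ingham's, and the use of a periodic factor to cancel moments goes back to Stieltjes. We know of no reference for the two propositions themselves, so we prove them in full.

**Lemma 6.1.** *Let $U$ be subharmonic in $\{z=x+iy:x,y>0,\ |z|<r\}$, bounded above by $m\ge0$, and with non-positive upper limits on the two radii. Then $U(z)\le4mxy/r^2$ for $0<x,y\le r/2$.*

*Proof.* With $\zeta=z^2/r^2$, the harmonic measure of the arc is
$$
\frac2\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}.
$$
Here $\operatorname{Im}\zeta=2xy/r^2$ and $|\zeta|\le1/2$, so it is at most $32xy/(3\pi r^2)\le 4xy/r^2$. The maximum principle completes the proof. ∎

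**Proposition 6.1.** *Let $\theta$ be a gauge satisfying (2.2). Let $w$ be real and integrable on $(0,\infty)$, with $w(u)=O(e^{-u^2\theta(u)})$ at infinity. If $f(z):=\int_0^\infty e^{zu}w(u)\,du$ is bounded on the positive real axis, then $w=0$ almost everywhere.*

*Proof.* The function $f$ is entire and bounded on $\operatorname{Re}z\le0$. After multiplying $w$ by a constant, we may assume $|f|\le1$ there and on the positive real axis. Then $U:=\log^+|f|$ is continuous and subharmonic, and it vanishes on both axes.

*Step 1: growth.* Let $x\ge1$ and $u_x:=Cx^2$, with $C$ large. For $u\ge u_x$, the lower bound on $\theta$ gives $u^2\theta(u)\ge2xu$. For $u\le u_x$,
$$
xu-u^2\theta(u)\le xu-u^2\theta(u_x)\le\frac{x^2}{4\theta(u_x)} .
$$
Splitting $\int e^{xu}|w(u)|\,du$ at $u_x$, we obtain, for all $x\ge0$,
$$
m(x):=\sup_{\operatorname{Re}z\le x}U(z)\le C'+x^2\ell(x),\qquad \ell(x):=\frac{C'}{\theta(Cx^2)} .
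$$
The function $\ell$ is non-decreasing and is $O(x)$ at infinity. By (2.2) and the monotonicity of $\theta$,
$$
\sum_{j\ge1}\frac1{\ell(2\cdot16^j)}=\infty . \tag{6.1}
$$
Put
$$
q(R):=\sup_{0<x,y\le R}\frac{U(x+iy)}{xy}.
$$
This is non-decreasing in $R$. By Lemma 6.1, $q(R)\le m(2R)/R^2$, which is at most $5\ell(2R)$ for large $R$.

*Step 2: a recursion.* We claim that, for $0<a\le R/8$,
$$
q(R/16)\le q(R)\Big(1-\frac{4a}R\Big)+\frac{256\,m(a)}{R^2}. \tag{6.2}
$$
Consider the harmonic polynomial
$$
b(x,y):=y\Big\{\Big(1-\frac xR\Big)\Big(1-\frac{3x}R\Big)-\frac{y^2}{R^2}\Big\}.
$$
On $[0,R]^2$ it satisfies $b\le y$. It is non-positive on the sides $x=R$ and $y=R$, and $b\ge y/2$ on $[0,R/8]^2$. The inequality
$$
U\le m(a)+q(R)(xy-ab)
$$
therefore holds on the four sides of $[a,R]\times[0,R]$, and hence inside. On $[a,R/8]\times[0,R/8]$ we have $ab\ge ay/2\ge4axy/R$. Thus
$$
U-q(R)(1-4a/R)\,xy\le m(a)
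$$
there. The same bound holds for $0\le x\le a$, where $U\le m(a)$. Lemma 6.1 with $r=R/8$ now gives (6.2).

*Step 3: summation.* Suppose that $q$ is not identically zero. Then $q(R)\ge q_0>0$ for large $R$. Write $q=q(R)$ and $\ell=\ell(2R)$, and take $a=Rq/(128\ell)\le R/8$ in (6.2). Since $\ell=O(R)$, we get for large $R$
$$
q(R/16)\le q-\frac{q^2}{64\ell}+\frac{256C'}{R^2}\le q-\frac{q^2}{128\ell}.
$$
It follows that
$$
\frac1{q(R/16)}\ge\frac1{q(R)}+\frac1{128\,\ell(2R)} .
$$
Summing over $R=16^j$, for large $j$, contradicts (6.1).

Hence $|f|\le1$ in the first quadrant. Since $w$ is real, $|f|\le1$ in the whole plane, and $f$ is constant by Liouville's theorem. As $f(x)\to0$ when $x\to-\infty$, we conclude that $f=0$ and $w=0$. ∎

**Proposition 6.2.** *Let $\theta$ be a gauge for which (2.2) fails. There are constants $N_0$ and $C_*$ with the following property. For each $N\in[N_0,\infty]$ there is a real $C^\infty$ function $w_N$ on $\mathbb R$, vanishing outside $[1,2N]$, such that*
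$$
\int w_N=1,\qquad\|w_N\|_1+\|w_N\|_2\le C_*,\qquad\Big|\int e^{tu}w_N(u)\,du\Big|\le e^{-t/2}\quad(0\le t\le N/16).
$$
*Moreover, for every $B>0$,*
$$
|w_\infty(u)|+|w_\infty'(u)|=O\big(e^{-Bu^2\theta(u+1)}\big),\qquad u\to\infty . \tag{6.3}
$$

*Proof.* *Step 1: an oscillating function with the required decay.* Since (2.2) fails, $\sum_l\theta(2^{l/2})<\infty$. Choose $B_l\uparrow\infty$ with $\sum_lB_l\theta(2^{l/2})<\infty$, and put
$$
n_l:=\lceil B_l2^{l+1}\theta(2^{l/2})\rceil,\qquad a_l:=e\,2^{-l}.
$$
Choose $l_0$ with $\sum_{l\ge l_0}n_la_l\le1/4$, and define
$$
I(\sigma):=\prod_{l\ge l_0}\Big(\frac{\sin a_l\sigma}{a_l\sigma}\Big)^{n_l}.
$$
This is a non-zero entire function with $|I(\sigma)|\le e^{|\operatorname{Im}\sigma|/4}$. For real $\sigma$ with $2^l\le|\sigma|<2^{l+1}$ and $l\ge l_0$, at least $n_l$ factors have modulus at most $e^{-1}$. Differentiating the product term by term, we get
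$$
|I(\sigma)|+|I'(\sigma)|\le Ce^{-n_l}\le C\exp\{-B_l|\sigma|\,\theta(\sqrt{|\sigma|})\}.
$$

Let $Q$ be a real, smooth, non-zero, $2\pi$-periodic function that has mean zero and vanishes on $[0,4]$. Thus $Q(\sigma)=\sum_{j\ne0}Q_je^{ij\sigma}$ with $\sum|Q_j|<\infty$. Put
$$
w(u):=2u\,Q(u^2)I(u^2)\,\mathbf 1\{u>0\}.
$$
This function is smooth and non-zero, and it vanishes for $u\le2$. For every $B$,
$$
|w(u)|+|w'(u)|=O\big(e^{-Bu^2\theta(u)}\big). \tag{6.4}
$$

*Step 2: its Laplace transform is bounded on the positive axis.* For $t\ge0$, the function $E(\sigma):=\cosh(t\sqrt\sigma)$ is entire, and $|E(\sigma)|\le e^{t^2+|\sigma|/4}$. Let $1\le N<\infty$ and $j\ne0$. Moving the line of integration to $\operatorname{Im}\sigma=\operatorname{sign}(j)N^2/4$ gives
$$
\Big|\int_{\mathbb R}E(\sigma)I(\sigma)e^{ij\sigma-\sigma^2/N^2}d\sigma\Big|\le e^{t^2-N^2/16}\int_{\mathbb R}e^{|x|/4-x^2/N^2}dx\le4Ne^{t^2-3N^2/64}.
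$$
For $t\le N/8$, the right side is bounded by an absolute constant. Multiply by $Q_j$ and sum over $j$. The half-line $\sigma<0$ contributes at most $\|QI\|_1$, because there $E(\sigma)=\cos(t\sqrt{|\sigma|})$. Substituting $\sigma=u^2$ on the other half-line, we obtain
$$
\Big|\int_0^\infty\cosh(tu)\,w(u)e^{-u^4/N^2}du\Big|\le C,\qquad0\le t\le N/8 .
$$

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put
$$
\widetilde w_N(u):=w(u)e^{-u^4/N^2}\chi(u/N),\qquad\widetilde w_\infty:=w,\qquad f_N(t):=\int e^{tu}\widetilde w_N(u)\,du .
$$
We have $e^{tu}=2\cosh(tu)-e^{-tu}$, and $tu\le u^4/N^2$ when $u\ge N$ and $t\le N/8$. It follows that $|f_N|\le C$ on $[0,N/8]$, with $C$ independent of $N$. By (6.4) and dominated convergence, $f_N\to f_\infty$ pointwise. So $|f_\infty|\le C$ on $[0,\infty)$ as well.

*Step 3: normalization.* Let $t_N$ maximize $e^{-t/2}|f_N(t)|$ over $0\le t\le N/8$. Since $w\neq0$, the function $f_\infty$ is not identically zero on $[0,\infty)$. The maximum is therefore at least some $c>0$ for all large $N$, including $N=\infty$. Hence $|f_N(t_N)|\ge c$ and $t_N\le2\log(C/c)$, and we may choose $N_0$ so that $t_N\le N/16$ for $N\ge N_0$. Define
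$$
w_N(u):=\frac{e^{t_N(u+1)}\,\widetilde w_N(u+1)}{f_N(t_N)} .
$$
It vanishes outside $[1,2N]$, and
$$
\int e^{tu}w_N(u)\,du=e^{-t}\,\frac{f_N(t_N+t)}{f_N(t_N)} .
$$
This equals $1$ at $t=0$. By the choice of $t_N$, its modulus is at most $e^{-t/2}$ for $0\le t\le N/16$. The norm bounds and (6.3) follow from (6.4), because $t_N$ is bounded and $u^2\theta(u)\ge cu^{3/2}$ for $u\ge1$. ∎
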